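# Congestion and Dilation in Decaying Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decaying graph, every connection has a deadline after which it is impassable, and every vertex can hold only a limited number of vehicles. Fluschnik, Pucic, and Renken showed that scheduling fixed evacuation routes in this model is NP-hard already on paths and stars. We give approximation algorithms for graphs of arbitrary shape with positive traversal times.

First, suppose that all capacities are at least two, and that both the deadline difference of incident connections and the traversal time of single-lane edges are bounded by constants. Then three simple necessary conditions become sufficient once all deadlines are multiplied by a constant. This is a local form of the Leighton–Maggs–Rao theorem, and it needs no extra capacity.

Second, for arbitrary deadlines, we either certify infeasibility or meet every deadline within a constant factor, using capacity $O(c(v)+\ell(v)+\log\log N)$ at each vertex $v$. Here $c(v)$ is the given capacity, $\ell(v)$ is at most the total traversal time of the connections at $v$, and $N$ is the number of routes.

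Both algorithms run in expected polynomial time. The constant in the first result must be exponential in the deadline difference. Unless NP = ZPP, neither added term in the second result can be dropped.

## 1 Introduction

An evacuation plan fixes routes in advance. When a flood or fire is forecast, the planner must decide when each vehicle moves, so that it clears every road in time and no junction overflows. Fluschnik, Pucic, and Renken [9] formalized this task and asked how late an evacuation can start. They proved NP-hardness on very restricted trees and solved instances on street networks by integer programming.

This leaves open what an efficient algorithm can guarantee on general networks. It also leaves open why evacuations fail. A road may be too far away, or a road or junction may be used by too many routes. Can a plan be far from feasible without any such local cause? We show that the answer depends on how abruptly the deadlines change.

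**Model and central problem.** We use the model of [9]. A *decaying graph* has undirected *edges*, which model single-lane roads, and directed *arcs*. Both are called *connections*. A connection $e$ has an integer traversal time $\theta(e)$ and a deadline $d(e)\in\{1,\dots,\tau\}$. A vertex $v$ has an integer capacity $c(v)\ge1$.

An instance also contains a family $\mathcal P$ of $N$ simple paths, possibly with repetitions. We write a path as $P=(v_0,e_1,v_1,\dots,e_h,v_h)$. A *timetable* assigns it positive integer departure times $\pi(P,e_j)$ such that each arrival time $\pi(P,e_j)+\theta(e_j)$ is at most the next departure time. The path is *located* at an inner vertex from its arrival to its departure, inclusive. It is located at its source only when it departs, and at its sink only when it arrives.

A timetable is a *valid temporalization* if the following hold.

- **(V1)** Paths using a connection in the same direction depart on it at different times.
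- **(V2)** Paths using an edge $e$ in opposite directions depart on it at least $\max\{1,\theta(e)\}$ steps apart.
- **(V3)** At most $c(v)$ paths are located at $v$ at any time.
- **(V4)** Every arrival over $e$ happens by time $d(e)$.

Smooth Routing in Decaying Graphs (SRDG) asks whether a valid temporalization exists. The optimization goal of [9] is the least $d^*\ge0$ whose addition to all deadlines yields a yes-instance.

A timetable has *slowdown* $\sigma$ if it is valid for the deadlines $\sigma d(e)$, that is, for a disaster advancing $\sigma$ times more slowly. This guarantee concerns each connection separately. A road that fails early must be cleared early, however long the whole evacuation takes.

**We assume throughout that all traversal times are positive.** Remark 1 shows that this is necessary.

**Our contributions.** We use four parameters.

- The *steepness* $\gamma$ is the least positive integer such that the deadlines of any two connections with a common endpoint differ by at most $\gamma$.
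- $\lambda$ is the largest traversal time of an undirected edge, or $1$ if there is none.
- $\ell(v)$ is the sum of $\theta(e)-1$ over all connections at $v$.
- The *vertex load* $\operatorname{vl}\le N$ is the largest number of paths through one vertex.

Table 1 gives an overview.

| Deadlines | Instances | Capacity allowed at $v$ | Slowdown |
|---|---|---|---|
| steepness $\gamma$ | $c\ge2$ | $c(v)$ | $\lambda\,2^{O(\gamma\log 2\gamma)}$ (Theorem 1) |
| arbitrary | all | $O(c(v)+\ell(v)+\log\log(\operatorname{vl}+3))$ | $O(1)$ (Theorem 2) |
| all equal | $c=2$, long edges | $N^\delta$ | $N^\delta$ is hard (Theorem 4) |
| arbitrary | $c=2$, unit-time arcs | any fixed constant | $N^\delta$ is hard (Theorem 5) |

*Table 1: Slowdown achievable on yes-instances in expected polynomial time. Hardness assumes NP ≠ ZPP and holds for some constant $\delta>0$, which in the last row depends on the allowed capacity.*

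Theorem 1 is also a structural result. Its guarantee holds for every instance with capacities at least two that has none of the three local obstructions mentioned above. So for bounded $\gamma$ and $\lambda$, these obstructions determine the necessary slowdown up to a constant factor. In the flood model of [9], a deadline is the distance to the river divided by the speed of the flood. There, $\gamma$ is bounded in terms of that speed and the longest street segment, independently of the size of the city and the number of routes.

For large $\gamma$ the local obstructions do not suffice. They can be off by a factor $2^{\Omega(\gamma)}$ even on trees (Theorem 3), because vehicles that leave early must be stored somewhere. Theorem 2 plans this storage by linear programming. Theorems 4 and 5 show that neither of its two added terms can be removed.

To our knowledge, these are the first approximation guarantees for SRDG. The constants are large, and we make no claim of practical efficiency.

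**Related work.** Leighton, Maggs, and Rao [14] proved that packets on fixed paths can be delivered in $O(\text{congestion}+\text{dilation})$ steps with constant-size edge buffers. Scheideler [18] reduced the buffer size to two. Peis and Wiese [16] treated transit times and bandwidths, and Srinivasan and Teo [19] combined the theorem with linear programming. These results bound the makespan, which corresponds to a single common deadline. Andrews et al. [2] gave individual end-to-end delay guarantees for sessions of fixed rate.

Our Lemma 1 follows the proof of the Leighton–Maggs–Rao theorem by Rothvoß [17], which fixes random delays level by level and tracks conditional expectations. The new feature is that the range of the delay varies along each path. Geometrically growing time intervals, as in Section 3.3, are a standard scheduling tool [11]. Rounding statements like Lemma 3 are known [4, 12].

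Hardness is known for temporally disjoint paths [13], robots on given paths [1], and bidirectional traffic on a path [7]. Busch et al. [5] reduced graph coloring to routing without waiting, and Section 4.2 builds on that idea. The nested construction in Section 4.3 is in the spirit of Azar, Naor, and Rom [3] and of Chuzhoy and Naor [6].

## 2 Preliminaries

Let $[k]=\{1,\dots,k\}$. For a vertex or connection $r$ on a path $P$, let $D(P,r)$ be the total traversal time of $P$ up to and including $r$. Let $d(v)$ be the largest deadline of a connection at $v$.

**Observation 1.** *Every yes-instance satisfies the following local conditions.*

- **(C1)** $D(P,e)\le d(e)$ *for every path $P$ and every connection $e$ on it.*
- **(C2)** *At most $d(e)$ paths use the connection $e$.*
- **(C3)** *At most $c(v)d(v)$ paths contain the vertex $v$.*

Indeed, all departures on a connection are distinct, and every path containing $v$ is located there at some time in $[d(v)]$.

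**Fact 1** (Local Lemma [15]). *Consider finitely many events determined by independent variables. Call two distinct events neighbors if they share a variable. Suppose there are numbers $x_F\in(0,1/2]$ with $\Pr[F]\le x_F\prod_{F'}(1-x_{F'})$ for every event $F$, where the product is over its neighbors. Then an outcome avoiding all events can be found with an expected number of resamplings at most the number of events. This applies if all probabilities are at most $p$, every event has at most $\Delta\ge1$ neighbors, and $3p(\Delta+1)\le1$.*

**Fact 2** (Chernoff–Bernstein bounds). *Let $Z$ be a sum of independent variables in $[0,a]$ with $\mathbb EZ\le\mu$. Then $\Pr[Z>\mathbb EZ+z]\le\exp(-z^2/(3a\mu))$ for $0<z\le\mu$. If $a=1$ and $z\ge6\mu$, then $\Pr[Z\ge z]\le2^{-z}$.*

We call a promise problem *hard* if it has no zero-error algorithm with expected polynomial running time unless NP = ZPP.

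## 3 Approximation Algorithms

Section 3.1 develops a routing tool. We apply it to gradually changing deadlines in Section 3.2 and to arbitrary deadlines in Section 3.3.

### 3.1 Routing with local budgets

A *job* is a finite sequence of *visits*. Each visit has a *resource* and an integer *base time*, and no job visits a resource twice.

Fix a sufficiently large power of two $b_0$, and put $\varepsilon=b_0^{-2/3}$. Both are absolute constants. Integer *budgets* $b(r)$ for the resources are *admissible* if:

- $b(r)\ge b_0$;
- resource $r$ has at most $\varepsilon b(r)$ visits;
- the budgets of consecutive visits of a job differ by at most one.

We assign each visit a delay. Its *time* is then its base time plus its delay.

**Lemma 1.** *For admissible budgets, one can compute integer delays in expected polynomial time such that:*

1. *every visit to $r$ has its delay in $[b(r),3b(r)]$;*
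2. *the delays of consecutive visits of a job differ by at most $4$;*
3. *no three visits to one resource have times that pairwise differ by less than $20$.*

*Proof.* Add $b(r)$ to the base time of every visit to $r$. It remains to find delays in $[0,2b(r)]$ with consecutive differences at most $3$. For this we may cap all budgets at $b_0+\lceil J/\varepsilon\rceil$, where $J$ is the number of jobs. Capping preserves admissibility.

*Random delays.* A *level* is a power of two $R\ge b_0$. Put
$$\varphi_R(b)=\min\{R,\max\{0,2b-R\}\}.$$
Each $\varphi_R$ is nondecreasing, equals $0$ for $b\le R/2$, and equals $R$ for $b\ge R$. Moreover, $\sum_R\varphi_R(b)=2b-b_0$ for $b\ge b_0$. We ignore levels for which $\varphi_R$ vanishes on all budgets.

Let $L_{b_0}=2b_0$, and let $L_R=R^2$ for $R>b_0$. For each job and level define a random function $f_R$. At the multiples of $L_R$ its values are independent and uniform in $\{0,1/R,\dots,(R-1)/R\}$. In between it is linear. If the $j$-th visit of the job has resource $r$, give it the delay
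$$\Big\lfloor\sum_R\varphi_R(b(r))\,f_R(j)\Big\rfloor .$$
This lies in $[0,2b(r)]$. Between consecutive visits, the change of budget changes the sum by at most $2$. The change of $j$ changes it by at most $\sum_RR/L_R\le1$. Hence the first two properties hold for every outcome.

*Two estimates.* Consider a visit to $r$ and a level $R\le b(r)$. One variable enters $f_R(j)$ with weight at least $1/2$. Its $R$ values give sums that are spaced at least $1/2$ apart. Hence, whatever values the other levels take,
$$\Pr[\text{the visit has time }t]\le 2/R\qquad\text{for every }t.\tag{1}$$

Let $X(r,t)$ be the number of visits to $r$ with time $t$. Applying (1) to the largest level $R\le b(r)$ gives $\mathbb EX(r,t)\le4\varepsilon$.

We fix the levels $R>b_0$ from the top down, so that level $R$ raises each conditional expectation of $X(r,t)$ by at most $\varepsilon R^{-1/8}$. As $b_0$ is large, all these expectations stay at most $5\varepsilon$.

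Suppose that the levels above $R$ have been fixed in this way. The remaining levels contribute less than $2R$. So each visit is confined to a known interval of $2R+1$ *candidate times*. We claim:
$$\text{at most }35\varepsilon R\text{ visits to }r\text{ have a candidate time among any }3R\text{ consecutive integers.}\tag{2}$$
Indeed, all these visits surely fall into one interval of $7R$ integers. The expected number of visits in that interval is at most $35\varepsilon R$.

*Fixing a level $R>b_0$.* Only resources with $b(r)>R/2$ are affected. For such a resource, consider the conditional expectation of $X(r,t)$ after level $R$ has been sampled. It is a sum of independent terms, one for each job. By (1) for level $R/2$, each term lies in $[0,4/R]$. By Fact 2, the sum exceeds its mean by more than $\varepsilon R^{-1/8}$ with probability at most
$$\exp(-\varepsilon R^{3/4}/60)\le\exp(-R^{1/12}/60).$$

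Declare this event bad for each affected $r$ and each candidate time $t$ of a visit to $r$. By (2), it depends on at most $70R$ variables. Each variable affects at most $2R^2$ visits, and hence at most $6R^3$ events. So every event has at most $420R^4$ neighbors. Fact 1 applies because $R>b_0$ is large.

*Fixing the level $R=b_0$.* For three visits to one resource, declare it bad that their times pairwise differ by less than $20$. We keep only the events that can occur. The three visits belong to different jobs, so by (1) the probability is at most $(80/R)^2$.

By (2), a visit belongs to at most $(35\varepsilon R)^2$ events. An event depends on at most six variables, and each variable affects at most $4R$ visits. The probability bound times the number of neighbors is therefore $O(\varepsilon^2R)=O(b_0^{-1/3})$. Fact 1 applies again and gives the third property.

*Running time.* After capping, all levels are polynomially bounded. All sums are multiples of $R_{\max}^{-3}$, where $R_{\max}$ is the top level. So the conditional probabilities can be computed exactly by convolution. The number of events is polynomial. ∎

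We now turn paths into jobs. Distribute the paths through each vertex among one or more *bays* of that vertex. The resources are the bays and the connections, where both directions of an edge form one resource. A path visits its bay at $v_0$, then $e_1$, then its bay at $v_1$, and so on.

A path *occupies* a bay while it is located at that vertex. It occupies a connection from departure to arrival. For a bay $r$ at $v$, write $D(P,r)=D(P,v)$ and $d(r)=d(v)$.

**Lemma 2.** *Given paths, bays, admissible budgets, and an even integer $s\ge2$, one can compute a timetable in expected polynomial time such that:*

1. *any two departures on one connection, in either direction, are at least $s/2$ apart;*
2. *at most two paths occupy a bay at any time;*
3. *a path $P$ occupies a resource $r$ only during $[\,s\,b(r)/2,\ 10s\,(b(r)+D(P,r))\,]$.*

*Proof.* On each path, give $v_0$ the base time $0$. Increase the base time by $4$ from $v_{j-1}$ to $e_j$, and by $5+\lceil\theta(e_j)/s\rceil$ from $e_j$ to $v_j$. The times $y(\cdot)$ from Lemma 1 satisfy
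$$0\le y(e_j)-y(v_{j-1})\le8,\qquad 1\le y(v_j)-y(e_j)-\lceil\theta(e_j)/s\rceil\le9 .$$

Let the path depart on $e_j$ at time $s\,y(e_j)$ or $s\,y(e_j)+s/2$. At most two visits to a connection have the same time, and we give them different choices. This proves the first property.

The arrival at $v_j$ lies strictly between $s(y(v_j)-10)$ and $s\,y(v_j)$. The departure from $v_j$ lies in $[s\,y(v_j),\,s(y(v_j)+9))$. So we have a timetable. Paths occupying a bay simultaneously have $y$-values that differ by less than $19$, which proves the second property.

For the third property, note that delays lie in $[b(r),3b(r)]$, that $b(r)\ge20$, and that the base time of $v_j$ is at most $10D(P,v_j)$. ∎

### 3.2 On gradually decaying graphs

**Theorem 1.** *Every instance with positive traversal times and all capacities at least two that satisfies (C1)–(C3) has a timetable with slowdown $\lambda\cdot2^{O(\gamma\log2\gamma)}$ for the given capacities. It can be computed in expected polynomial time.*

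We would like to use the deadlines as budgets, but they change too quickly. After dividing them by $\gamma$, they are too small for the loads. We therefore split the paths into $O(\gamma)$ classes and run the classes at geometrically decreasing speeds. Several classes are on the road at once, but they pass each resource one after another.

*Proof of Theorem 1.* Give $v$ exactly $\lfloor c(v)/2\rfloor\ge c(v)/3$ bays, and distribute its paths evenly. By (C2) and (C3), every resource $r$ has at most $3d(r)$ visits. For a sufficiently large absolute integer constant $K$, put
$$b(r)=K\gamma+\lfloor d(r)/\gamma\rfloor .$$
Budgets of consecutive visits differ by at most one, and $d(r)\le\gamma b(r)$.

*Splitting into classes.* Assign each path independently and uniformly to one of $M=\lceil18\gamma/\varepsilon\rceil$ classes. Let $F_r$ be the event that some class has more than $\varepsilon b(r)$ visits to $r$. Each class has at most $\varepsilon b(r)/6$ such visits in expectation. So $\Pr[F_r]\le M2^{-\varepsilon b(r)}$ by Fact 2.

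Put $x_r=2^{-\varepsilon b(r)/2}$. By (C1), the $j$-th resource of a path has deadline at least $j/3$. Thus the sum of $x_r$ over the resources of one path is at most
$$2^{-\varepsilon(K\gamma-1)/2}\sum_{j\ge1}2^{-\varepsilon j/(6\gamma)}\le 2^{-\varepsilon(K\gamma-1)/2}\cdot\frac{9\gamma}{\varepsilon}\le\frac{\varepsilon}{24\gamma}.$$
At most $3\gamma b(r)$ paths visit $r$. So the values $x_{r'}$ of the neighbors of $F_r$ sum to at most $\varepsilon b(r)/8$. Using $1-x\ge4^{-x}$ on $[0,1/2]$, we get
$$x_r\prod_{r'}(1-x_{r'})\ge2^{-3\varepsilon b(r)/4}\ge M2^{-\varepsilon b(r)} .$$
The last step holds because $M\le2^{\varepsilon K\gamma/4}$. Fact 1 yields classes for each of which the budgets are admissible.

*Scheduling the classes.* Number the nonempty classes $u=0,1,\dots$, and apply Lemma 2 to class $u$ with $s_u=2\lambda(50\gamma)^u$. Since $u<N$, these numbers have polynomially many bits.

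By (C1), $D(P,r)\le d(r)\le\gamma b(r)$. So class $u$ occupies $r$ only during
$$[\,s_ub(r)/2,\ 20\gamma s_ub(r)\,].$$
For fixed $r$ these intervals are pairwise disjoint. All bays of a vertex have the same budget, so only one class is at $v$ at any time. It has at most $2\lfloor c(v)/2\rfloor\le c(v)$ paths there, which gives (V3).

Within a class, departures on a connection are at least $s_u/2\ge\lambda$ apart. For paths of different classes, one leaves the connection before the other enters it. This gives (V1) and (V2).

Finally, $b(e)\le(K\gamma+1)d(e)$. Hence every arrival over $e$ happens by time $40\lambda\gamma(K\gamma+1)(50\gamma)^{M}d(e)$. ∎

Theorem 1 has two consequences for the optimization goal.

**Corollary 1.** *For instances with positive traversal times and all capacities at least two, one can compute in expected polynomial time:*

1. *a timetable valid for the deadlines $\lambda\,2^{O(\gamma\log2\gamma)}(d(e)+d^*)$;*
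2. *regardless of $\gamma$, a number $d'$ with $\tau+d'=O(\lambda)\cdot(\tau+d^*)$ and a timetable valid for the deadlines $d(e)+d'$.*

*Proof.* Adding a number to all deadlines does not change $\gamma$. The least nonnegative addition for which (C1)–(C3) hold is at most $d^*$. Applying Theorem 1 with this addition gives the first part.

For the second part, take the least common deadline $\Lambda$ for which (C1)–(C3) hold. Then $\Lambda\le\tau+d^*$. Theorem 1 with $\gamma=1$ gives a timetable that ends by time $d'=O(\lambda\Lambda)$. ∎

### 3.3 On arbitrary decaying graphs

**Theorem 2.** *Given an instance with positive traversal times and an integer $B\ge2$, one can in expected polynomial time either correctly report a no-instance, or compute a timetable that is valid for deadlines $O(B)\cdot d(e)$ and capacities*
$$O\big(c(v)+\ell(v)+\log(2+\log_B\operatorname{vl})\big).$$

The choice $B=2$ gives the second row of Table 1. The choice $B=\lceil 2N^\delta\rceil$ shows that, for every fixed $\delta>0$, capacity $O(c(v)+\ell(v))$ suffices for slowdown $O(N^\delta)$.

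A linear program decides how far each path has progressed at the times $B,B^2,B^3,\dots$ We round its solution so that few paths stop at the same vertex. Lemma 2 then moves the paths from one stop to the next.

**Construction 1.** Put $C(v)=c(v)+\ell(v)$ and $T_i=B^i$. Let $k\ge1$ be least with $T_k\ge\operatorname{vl}$. For each path $P=(v_0,e_1,\dots,e_h,v_h)$, each $i\in[k]$, and each $j\in[h]$, introduce a variable $x^P_{i,j}\in[0,1]$. Require the following for all $i$, all connections $e$, and all vertices $v$.

- **(L1)** $x^P_{i,j}$ is nondecreasing in $i$ and nonincreasing in $j$.
- **(L2)** $x^P_{i,j}=1$ if $d(e_j)\le T_i$, and $x^P_{i,j}=0$ if $D(P,v_{j-1})>T_i$.
- **(L3)** $\sum_{P,j:\,e_j=e}x^P_{i,j}\le T_i$.
- **(L4)** $\sum_{P,j:\,v_j=v}x^P_{i,\max\{j,1\}}\le2C(v)T_i$.
- **(L5)** $\sum_{P,j:\,v_j=v,\ 0<j<h}\,(x^P_{i,j}-x^P_{i,j+1})\le C(v)$. ⋄

**Observation 2.** *For a yes-instance, (L1)–(L5) are feasible.*

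*Proof.* Take a valid temporalization $\pi$. Let $x^P_{i,j}$ be $1$ if $\pi(P,e_j)\le T_i$, and $0$ otherwise. Then (L1)–(L3) hold.

At most $\theta(e)-1$ paths depart on $e$ by time $T_i$ and arrive after time $T_i+1$. So all but $\ell(v)$ of the paths counted in (L4) are located at $v$ at some time in $[T_i+1]$. Likewise, all but $\ell(v)$ of those counted in (L5) are located at $v$ at time $T_i+1$. Both constraints now follow from (V3). ∎

**Lemma 3.** *Suppose each of several agents has an explicitly given rational distribution over options. Each option is a set of at most $k$ items. Suppose that item $z$ lies in at most $\mu_z$ chosen options in expectation. Then one can choose in expected polynomial time one option for each agent so that every item $z$ lies in $O(\mu_z+\log2k)$ chosen options.*

*Proof.* Make $k$ copies of each agent and treat their probabilities as variables. We round as in [4]. Keep the sum for every copy equal to one. Keep the load of an item fixed as long as more than $2k$ fractional variables contribute to it.

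If $f>0$ variables are fractional, they occur in at most $f/2$ equations of the first kind and in fewer than $f/2$ of the second. So we can change them, preserving all equations, until one more becomes integral. In the end each copy has one option, and item $z$ lies in at most $k(\mu_z+2)$ of these options.

Let $a=\lceil\log_22k\rceil$. Split the copies whose option contains $z$ into at most $\lceil(\mu_z+2)/a\rceil$ batches of size at most $ka$. Every agent now picks one of its copies uniformly and independently.

By Fact 2, a batch contains at least $6a$ picked copies with probability at most $(2k)^{-6}$. This event has at most $ka\cdot k^2\le2k^4$ neighbors. By Fact 1 all these events can be avoided. Item $z$ then has load at most $6(\mu_z+2+a)$. ∎

Call a connection *long* if $\theta(e)\ge2$. Put $\theta'(e)=8\theta(e)$ for long connections and $\theta'(e)=1$ otherwise.

**Lemma 4.** *Consider a timetable for $\theta'$ in which any two departures on one connection are at least $4$ apart. It can be turned in polynomial time into a timetable for $\theta$ that satisfies (V1) and (V2). No arrival becomes later, and the number of paths at $v$ at any time grows by at most $5\ell(v)$.*

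*Proof.* Only long connections need a change. Let $e$ be long, write $\theta=\theta(e)$, and divide time into frames of $4\theta$ steps. At most $\theta$ paths depart on $e$ in each frame. Postpone these departures to the next frame. One direction uses distinct steps among $1,\dots,\theta$ of that frame, and the other uses distinct steps among $2\theta+1,\dots,3\theta$. This gives (V1) and (V2).

A path with old departure time $t$ still arrives by time $t+8\theta$. Its additional stays at the endpoints of $e$ lie within $[t,t+8\theta]$. At any time this concerns at most $2\theta+1\le5(\theta-1)$ paths. ∎

*Proof of Theorem 2.* Report a no-instance if (C1) fails or (L1)–(L5) are infeasible. This is correct by Observations 1 and 2. Otherwise, let $x$ be a feasible solution.

*Choosing stops.* For a path $P$ and a number $u\in(1/2,1]$, let $p_i$ be the number of indices $j$ with $x^P_{i,j}\ge u$. Put $p_0=0$ and $p_{k+1}=h$. By (L1) this sequence is nondecreasing. Call the part of $P$ from $v_0$ to $v_{p_i}$ its *$i$-th prefix*, and discard the prefix if $p_i=0$. If $0<p_i<h$, say that $P$ *stops* at $v_{p_i}$ after phase $i$.

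For every choice of the numbers $u$, at most $2T_i$ of the $i$-th prefixes use a given connection, and at most $4C(v)T_i$ contain $v$. For $i\le k$ this follows from (L3) and (L4). For $i=k+1$ it follows from $\operatorname{vl}\le T_k$.

For uniformly random $u$, (L5) bounds the expected number of paths stopping at $v$ after phase $i$ by $2C(v)$. Each path has only polynomially many possible sequences. Apply Lemma 3 with the pairs $(v,i)$ as items. It selects sequences for which $O(C(v)+\log2k)$ paths stop at $v$ after each phase.

*Scheduling the phases.* For each $i\in[k+1]$, distribute the $i$-th prefixes through $v$ evenly among $C(v)$ bays. Give all resources the budget $KT_i$, where $K$ is an integer constant with $K\ge\max\{b_0,4/\varepsilon\}$. These budgets are admissible. Let $\pi_i$ be the timetable for the $i$-th prefixes given by Lemma 2, with traversal times $\theta'$ and $s=8$.

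Put $K'=80(K+8)$ and $S_i=(K'+1)T_i$, and define
$$\pi(P,e_j)=S_i+\pi_i(P,e_j)\qquad\text{for }p_{i-1}<j\le p_i .$$

For $i\le k$ and $j\le p_i$, (L2) gives $D(P,v_{j-1})\le T_i$. Lemma 2, applied at $v_{j-1}$, then gives $4\le\pi_i(P,e_j)\le K'T_i$. So all departures of phase $i$ happen before $S_{i+1}$, as do all its arrivals over connections that are not long. Any two departures on one connection are at least $4$ apart, also across phases.

To see that $\pi$ is a timetable for $\theta'$, suppose that $j=p_{i-1}\ge1$ and $p_i>j$. The path departed on $e_j$ before $S_i$, so it reaches $v_j$ before $S_i+\theta'(e_j)$. It leaves $v_j$ after that time, because $\pi_i$ schedules the whole prefix, including $e_j$.

*Capacities.* Let $S_i\le t<S_{i+1}$, where $S_{k+2}=\infty$. Suppose $P$ is located at $v=v_j$ at time $t$. Then $p_{i-1}\le j\le p_i$, and one of three cases applies.

- The path stops at $v$ after phase $i-1$ or after phase $i$. There are $O(C(v)+\log2k)$ such paths.
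- We have $j=h=p_{i-1}$. Then the path reaches its sink at time $t$ over a long connection. There is at most one such path for each long connection, so there are at most $\ell(v)$ in total.
- Otherwise, its $i$-th prefix is located at $v$ at time $t-S_i$ under $\pi_i$. There are at most $2C(v)$ such paths.

*Deadlines.* Suppose $P$ departs on $e$ in phase $i$. Then $d(e)\ge T_{i-1}$. For $i\ge2$ this follows from (L2), and for $i=1$ it is trivial. By Lemma 2 and (C1), the path arrives by time
$$S_i+80\big(KT_i+8D(P,e)\big)=O(B)\cdot d(e).$$

Applying Lemma 4 completes the proof. ∎

Raising the deadlines only relaxes (C1) and (L1)–(L5). Binary search therefore finds the least nonnegative addition for which they hold, and this addition is at most $d^*$. So for every instance we can meet the deadlines $O(B)\cdot(d(e)+d^*)$ with the capacities of Theorem 2.

## 4 Lower Bounds

### 4.1 On steeply decaying trees

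A decaying tree is *exogenous* [9] if at every time its surviving connections form a single tree.

**Theorem 3.** *For every integer $\gamma\ge2$ there is an instance on an exogenous decaying tree, with steepness $\gamma$, unit-time arcs, and capacities two, that satisfies (C1)–(C3) but needs slowdown greater than $2^{\gamma/4-2}$.*

**Construction 2.** For $j=0,\dots,\gamma$, take $2^{\gamma-j}$ *branches* of level $j$. Each is a directed path with $2^j$ unit-time arcs. For $j<\gamma$, pair up the branches of level $j$, and identify the two ends of each pair with the start of its own branch of level $j+1$.

Each of the $2^\gamma$ leaves is the source of $\gamma$ paths to the root. The $x$-th arc of each path has deadline $\gamma x$. All capacities are two. ⋄

*Proof of Theorem 3.* Deadlines grow towards the root in steps of $\gamma$. So the tree is exogenous, has steepness $\gamma$, and satisfies (C1). An arc of level $j$ carries $\gamma2^j$ paths and has position $x\ge2^j$, which gives (C2). All paths through a vertex share an arc at that vertex, which gives (C3).

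Consider a timetable with slowdown $\sigma$. The last arc of level $\gamma$ carries $\gamma2^\gamma$ paths and has deadline less than $\gamma2^{\gamma+1}$, so $\sigma>1/2$. Put $j=\lceil\log_22\sigma\rceil\ge1$ and $t=\lfloor\sigma\gamma\rfloor$. It suffices to show $j\ge\gamma/4$, so assume $j\le\gamma$.

By time $t$ all $N=\gamma2^\gamma$ paths have completed their first arc. At most $2^{\gamma-j}t\le N/2$ have departed on an arc of level $j$. Every other path is located at time $t$ at the head of an arc of level below $j$. There are at most $j2^\gamma$ such vertices. Hence $2j2^\gamma\ge N/2$, as required. ∎

### 4.2 On graphs with long edges

The next theorem shows that $\lambda$ cannot be removed from Theorem 1, nor $\ell(v)$ from Theorem 2, unless NP = ZPP.

**Theorem 4.** *Consider instances with positive traversal times, equal deadlines, and capacities two. It is hard to distinguish yes-instances from those that remain infeasible with capacities $N^{1/24}$ and slowdown $N^{1/24}$.*

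We reduce from the following problem.

**Fact 3** (Feige and Kilian [8]). *It is hard to distinguish $n$-vertex graphs with chromatic number at most $n^{1/4}$ from those with independence number at most $n^{1/4}$.*

**Construction 3.** Let $H$ be such a graph, with $n$ large. Create a sequence of $h=12|E(H)|\le6n^2$ *stages*, one for each pair $(i,f)\in[12]\times E(H)$. Stage $(i,f)$ has four vertices. Two of them are named after the ends of $f$ and are joined by an edge. The other two are joined by an arc. Both connections have traversal time $\lambda=n^7$. Add unit-time arcs from all vertices of each stage to all vertices of the next.

For each $x\in V(H)^{12}$, create a path through all stages. In stage $(i,f)$ it uses the edge, starting from the end named $x_i$, if $x_i\in f$. Otherwise it uses the arc. Thus $N=n^{12}$. All deadlines are $\tau=13n^{12}$, and all capacities are two. ⋄

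*Proof of Theorem 4.* Suppose $H$ has a proper coloring with at most $n^{1/4}$ colors. Group the paths by the colors of their twelve coordinates. This gives at most $n^3$ groups, and no group uses an edge in both directions. Send one group after another. Within a group, start the paths in consecutive steps and never let them wait. This is valid and ends by time $N+n^3h(\lambda+1)\le\tau$.

Now suppose that $H$ has independence number at most $n^{1/4}$, and that there is a timetable with capacities $\sqrt n$ and slowdown $\sqrt n$. The total waiting time at inner vertices is at most $4h\cdot\sqrt n\cdot\sqrt n\,\tau\le312n^{15}$. So at least half of the paths wait at most $624n^3\le\lambda/2$ steps each.

Cover time by at most $27n^{5.5}$ half-open intervals of length $\lambda/2$. In one of them, more than $n^3$ of these paths start. Any two of them enter each stage less than $\lambda$ steps apart, so they use no edge in opposite directions. Hence their $i$-th coordinates form an independent set for every $i$. There are thus at most $n^3$ of them, a contradiction. ∎

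**Remark 1.** With zero traversal times, polynomial slowdown is hard even without capacity constraints. Chain $n^2$ blocks, each containing one arc for every edge $f$ of $H$. The path of a vertex $x$ uses, block by block, the arcs with $x\in f$, joined through private vertices. Give all arcs traversal time zero and a common deadline $t\le n$.

A proper $t$-coloring yields a valid temporalization. Conversely, each path changes its time fewer than $n$ times. So in some block no path changes its time, and the times in that block form a proper $t$-coloring. The claim follows from Fact 3.

### 4.3 On constant extra capacity

Finally, we show that the last term in Theorem 2 cannot be replaced by a constant, unless NP = ZPP.

**Theorem 5.** *For every integer $a\ge2$ there is a $\delta>0$ with the following property. On directed acyclic graphs with unit traversal times and capacities two, it is hard to distinguish yes-instances from those that remain infeasible with capacities $a$ and slowdown $N^\delta$.*

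We first isolate the storage problem. A *parking instance* has a linearly ordered set of *places*, time *slots* $1,\dots,k$, and *tasks*. Each task has an interval of slots in which it is alive and a nonempty set of allowed places.

A *parking* puts each task on an allowed place in each slot of its interval, such that its place never decreases over time. The *load* of a parking is the largest number of tasks on one place in one slot. A parking is *static* if no task moves.

We start from the following result.

**Fact 4** (Guruswami and Lee [10]). *For all integers $Q,\kappa\ge2$ and every $\xi>0$ there is a $\beta>0$ such that it is NP-hard to distinguish the following two cases for a $Q\kappa$-uniform hypergraph.*

- *There is a $\kappa$-coloring in which every hyperedge contains every color at least $Q-1$ times.*
- *Every set containing a $\xi$ fraction of the vertices contains at least a $\beta$ fraction of the hyperedges.*

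**Lemma 5.** *For every $\eta\in(0,1)$ there is an $m$ such that for every $\xi\in(0,1)$ the following holds. A randomized polynomial-time algorithm maps each formula to an $m$-uniform hypergraph of degree bounded by a constant, together with a perfect matching, such that:*

1. *if the formula is satisfiable, some vertex set meets every hyperedge in at least one and at most $\eta m$ vertices;*
2. *otherwise, with probability at least $1-\xi$, every set containing a $\xi$ fraction of the vertices contains a hyperedge.*

*Proof.* Apply Fact 4 with $Q=\kappa=\lceil2/\eta\rceil$ and $\xi/4$, and let $m=\kappa^2$. In the first case, a color class meets every hyperedge in between $1$ and $2\kappa-1\le\eta m$ vertices. This property passes to subhypergraphs.

Let $n$ be the number of vertices. Keep $\lceil(n+1/\xi)/\beta\rceil$ independently sampled hyperedges. In the second case, a union bound shows that every set of at least $\xi n/4$ vertices contains a sampled hyperedge, except with probability at most $2^n\exp(-n-1/\xi)\le\xi$.

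The average degree is now bounded by a constant. Delete the vertices of more than twice the average degree, which leaves at least $n/2$ vertices. Take a maximal matching in the rest. If it covers at least $n/4$ vertices, output the hypergraph induced by them. Otherwise output a single hyperedge.

In the second case, after successful sampling, fewer than $\xi n/4$ of the remaining vertices are uncovered. So the first alternative occurs, and the output has the required property. ∎

**Lemma 6.** *For every integer $q\ge2$ there are a constant $k$ and a randomized polynomial-time map from formulas to parking instances with $k$ slots such that:*

1. *a satisfiable formula always yields an instance with a static parking of load one;*
2. *for an unsatisfiable formula, with probability at least $1/2$, every parking has load at least $q$.*

We nest $q$ levels of tasks in time. For a satisfiable formula, different levels can use different places. Otherwise, some tasks of each level are forced onto places already used by all earlier levels.

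**Construction 4.** Put $\alpha_1=1$. For $j\in[q]$, let $\eta_j=\alpha_j/(4q)$, let $m_j$ be the value from Lemma 5 for $\eta_j$, and put $\alpha_{j+1}=\eta_j/m_j$. Let
$$g_j=m_j\cdots m_q,\qquad g_{q+1}=1,\qquad n_j=\lceil\alpha_jg_{j+1}/4\rceil .$$

Apply Lemma 5 to the formula with $\eta_j$ and a value $\xi_j$ specified below. Call the resulting hypergraph $H_j$ and its vertex set $V_j$. Call the hyperedges of its perfect matching *groups*. Greedily partition all hyperedges of $H_j$ into a constant number of matchings.

*Places.* The places are $V_1\times\dots\times V_q$, in any order. A *$j$-cell* is a set
$$\{x_1\}\times\dots\times\{x_{j-1}\}\times G_j\times\dots\times G_q,$$
where each $G_i$ is a group of $H_i$. For each $j\in[q+1]$, the $j$-cells partition the places and have size $g_j$. Identify each of them with $[g_j]$. A *$j$-line* is a family of $|V_j|$ many $(j+1)$-cells that differ only in coordinate $j$. Its cells are indexed by $V_j$.

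*Slots.* A *$j$-pattern* is an $m_j$-tuple of subsets of $[g_{j+1}]$, each of size at least $\alpha_jg_{j+1}/2$. A *$(q+1)$-window* is a single slot. A *$j$-window* is a sequence of *rounds*, one for each pair of a matching from the partition of $H_j$ and a $j$-pattern. Each round consists of $n_jg_j$ consecutive $(j+1)$-windows. The whole time line is one $1$-window.

*Tasks.* Consider a round of a $j$-window with pattern $(U_1,\dots,U_{m_j})$. For each $j$-line and each hyperedge $\{u_1,\dots,u_{m_j}\}$ in the matching of the round, listed in a fixed order, create a *bundle* of $n_j$ tasks of level $j$. They are alive exactly during this round. Their allowed places are the union, over all $i$, of the set $U_i$ in the cell $u_i$ of the line.

*Remaining parameters.* Let $w_j$ be the number of $(j+1)$-windows in a $j$-window. Put
$$\rho_1=1,\qquad \xi_j=\rho_j\alpha_j/4,\qquad \rho_{j+1}=\xi_j/(m_jw_j).$$
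This is not circular. All $m_j$ were fixed first, and $w_j$ depends only on these, on $q$, and on $\xi_j$. The number of slots is the constant $k=w_1\cdots w_q$. ⋄

*Proof of Lemma 6.* Suppose the formula is satisfiable, and let $X_j\subseteq V_j$ be the sets from Lemma 5. Consider a bundle of level $j$. Its hyperedge contains a vertex $u_i\in X_j$.

In the cell $u_i$, the fraction of places $x$ with $x_{j'}\in X_{j'}$ for some $j'>j$ is at most $\sum_{j'>j}\eta_{j'}\le\alpha_j/4$. So $U_i$ contains at least $n_j$ other places. Put the tasks of the bundle on distinct places among these.

Bundles of the same level that are alive together use disjoint cells. Tasks of different levels do not meet either, since the level of a task on place $x$ is the largest $j$ with $x_j\in X_j$. So this static parking has load one.

Now suppose the formula is unsatisfiable. As $\sum_j\xi_j\le1/2$, with probability at least $1/2$ all $H_j$ have the second property of Lemma 5. Assume this, and suppose that some parking has load less than $q$. We prove the following claim for $j=1,\dots,q+1$.

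*There is a $j$-window in which at least a $\rho_j$ fraction of the $j$-cells each have at least an $\alpha_j$ fraction of loaded places.*

Here a place is *loaded* if one task of each level below $j$ stays on it throughout the window. The claim is trivial for $j=1$. For $j=q+1$ it gives a place with $q$ tasks, a contradiction.

Assume the claim for some $j\le q$. Call a $(j+1)$-cell *rich* if at least an $\alpha_j/2$ fraction of its places is loaded. By averaging, at least a $\rho_j\alpha_j/2=2\xi_j$ fraction of all $(j+1)$-cells is rich. In every $j$-line, choose a maximal family of disjoint hyperedges whose cells are all rich. The rich cells left over form less than a $\xi_j$ fraction of each line. So the chosen hyperedges cover at least a $\xi_j$ fraction of all $(j+1)$-cells.

For each chosen hyperedge, the loaded places in its cells form a $j$-pattern. Hence some round of the window has a bundle whose allowed places are exactly these loaded places. Each of its tasks moves fewer than $g_j$ times. So the round contains a $(j+1)$-window in which none of them moves.

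During that window, one of the $m_j$ cells holds at least $n_j/m_j$ tasks of the bundle. They occupy at least $n_j/(m_jq)\ge\alpha_{j+1}g_{j+1}$ distinct loaded places. Different chosen hyperedges yield different cells, and at least a $1/w_j$ fraction of them yield the same $(j+1)$-window. This proves the claim for $j+1$. ∎

It remains to simulate parking by routes. An early deadline forces a path into the network. A congested sink then keeps it there, even under slowdown.

**Construction 5.** Take the parking instance from Lemma 6 for $q=a+1$. Let $n$ be the least integer that exceeds $qk$, the number of tasks, and the number of places plus one. Put $T_t=n^{5t}$ for $0\le t\le k+1$.

Make $n^2T_k$ copies of the parking instance, and let all their places be vertices. For each $t\in[k]$, partition the copies into *$t$-blocks* of $n^2T_t$ copies. Give each $t$-block its own sink vertex.

For each task in each copy, alive in slots $s,\dots,t$, create a path. It starts at a private source, visits the allowed places of the task in increasing order, and ends at the sink of its $t$-block. Its first arc has deadline $T_s$. All other arcs have deadline $T_{k+1}$. All traversal times are one, and all capacities are two. ⋄

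*Proof of Theorem 5.* The graph is acyclic and has polynomial size. Every path has fewer than $n$ arcs, and $N\le n^{5k+3}$. Put $\delta=1/(5k+3)$, so that $N^\delta\le n$.

Suppose there is a static parking of load one. For $t=0,\dots,k$, use the period $(T_t,T_{t+1}]$ as follows.

1. Move the paths whose last slot is $t$ to their sinks, one at a time in each $t$-block.
2. Move the paths whose first slot is $t+1$ to their assigned places, one at a time in each copy.

This takes at most $n^4T_t+n^2\le T_{t+1}-T_t$ steps. Each vertex holds at most one resting and one moving path. So we obtain a valid temporalization.

Conversely, suppose there is a timetable with capacities $a$ and slowdown $n$. Call a copy *spoiled* if, for some $t$, one of its paths with last slot $t$ reaches its sink by time $nT_t$. The sink of a $t$-block receives at most $anT_t$ paths by that time. So at most a $ka/n<1$ fraction of the copies is spoiled.

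Take an unspoiled copy. At time $nT_t$, every path whose task is alive in slot $t$ has completed its first arc and has not reached its sink. As traversal times are one, it is located at an allowed place. Its places do not decrease with $t$. These locations form a parking of load at most $a<q$.

By Lemma 6, an algorithm distinguishing the two cases would decide satisfiability with one-sided error, never rejecting a satisfiable formula. This gives NP ⊆ coRP, and hence NP = ZPP. ∎

## 5 Epilogue

With positive traversal times, bounded steepness, short single-lane edges, and room for two vehicles at every junction, local counts determine the necessary slowdown up to a constant factor on every graph. When deadlines change abruptly, storage becomes a further obstruction, and a computationally hard one. Moderately enlarged capacities then restore constant slowdown.

Our bounds leave three gaps. First, the exponent in Theorem 1 is $O(\gamma\log2\gamma)$, while Theorem 3 gives only $\Omega(\gamma)$. Second, for unit traversal times and constant given capacities, the capacity needed to achieve constant slowdown efficiently is unbounded unless NP = ZPP, and it is at most $O(\log\log N)$. We do not know its exact order. Third, we do not know whether Theorem 1 extends to capacity one, even for equal deadlines and unit-time arcs. Our proof lets paths overtake each other along a shared road, which capacity one forbids.
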